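# Optimal Stability Constants for Edge Varying Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge varying graph neural networks (EdgeNets) replace the scalar taps of a graph convolution by matrices. Gao, Prorok and Isufi bounded the sensitivity of their filters to relative graph perturbations by a constant of order $\sqrt n(1+n\varepsilon)$, where $n$ is the number of nodes and $\varepsilon$ is the eigenvector misalignment. We determine the optimal constants up to absolute factors. For integral Lipschitz filters of order $K\le n$, the constant is $\log K$ in the shift-invariant class and $\sqrt K$ in the general class, whatever the graph size. For eigenvector-sharing filters we find the sharp joint dependence on $n$, $K$ and $\varepsilon$. When the order is unrestricted, the shift-invariant and general constants are $\sqrt n$ and $\sqrt n\log n$. The upper bounds hold for finite perturbations, and the lower bounds are attained on graph Laplacians. We also show that misaligned filters can amplify signals. Each additional layer can therefore cost a factor $\sqrt{\log K}$, or $\sqrt n$ for unrestricted order, which corrects the earlier network bound.

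**Index Terms:** Graph neural networks, edge varying filters, stability, operator Lipschitz estimates.

## I. Introduction

A graph neural network (GNN) is often deployed on a graph that differs from the one used in training. Stability bounds control the resulting change in its output. They are also used to compare architectures, and such a comparison is conclusive only when the bounds are tight.

Most available results concern convolutional filters. The work in [2] established the stability of integral Lipschitz filters to relative perturbations, and this criterion continues to guide filter design [5]. The bounds in [3], [4] do not depend on the graph size, but involve weighted absolute sums of filter coefficients. In operator theory, [6] and [7] give estimates for scalar functions of self-adjoint matrices, with a loss that is only logarithmic for Lipschitz functions.

Less is known when the taps are matrices, as in EdgeNets [8]. Scalar estimates need not extend to functions of noncommuting matrices [11]. For node varying filters and absolute perturbations, [9] obtained the factor $\sqrt n(1+8n)$. The closest work is that of Gao, Prorok and Isufi [1]. For shift-invariant, eigenvector-sharing and general filters with Lipschitz constant $C_L$, they give the first-order constants
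$$2\sqrt n\,C_L,\qquad 2\sqrt n(1+n\varepsilon)C_L,\qquad 2\sqrt n(1+2n\varepsilon)C_L. \tag{1}$$
The last bound also has an additive term $O(\varepsilon^2)$. To our knowledge these are the best bounds for the three classes, and no matching lower bounds are known. Two questions remain:

(i) *Must the stability of an edge varying filter deteriorate as the graph grows?*

(ii) *How much stability is really lost through eigenvector misalignment?*

Our contributions are as follows.

1. We bound the stability constant of every integral Lipschitz edge varying filter by $36\sqrt{2K+1}\,C_L$, with no assumption on its eigenvectors (Theorem 3). Under the multivariate hypothesis of [1], we lower the third constant in (1) and remove both remainder terms (Theorem 4).
2. We find the optimal constants of all three classes, for every $K\le n$ and for unrestricted order (Theorems 1–3). For the eigenvector-sharing class this includes the dependence on $\varepsilon$.
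3. We find the optimal growth of the network constant in $K$ and in $n$ at every fixed depth (Theorem 5).

Section II defines the architectures. Section III treats the two subclasses, Section IV treats general filters and networks, and Section V discusses the results. The proofs are in the appendices.

## II. Edge Varying Filters and Networks

Let $S$ be a real symmetric shift operator on $n\ge2$ nodes, normalized so that $\|S\|\le1$. Let $V=[v_1,\dots,v_n]$ be an orthonormal eigenbasis with eigenvalues $\lambda_j$. Norms are Euclidean or spectral. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

An edge varying graph filter (EdgeGF) of order $K\ge1$ is
$$H(S)=\sum_{k=0}^K\Phi^{(k)}S^k,$$
where the real matrices $\Phi^{(k)}$ are supported on the edges and the diagonal. An EdgeNet $\Psi(x,S)$ has $L$ layers
$$x_\ell^f=\sigma\Big(\sum_g H_\ell^{fg}(S)\,x_{\ell-1}^g\Big),$$
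with one input feature $x$, one output feature, and $F$ features in each hidden layer. The pointwise nonlinearity $\sigma$ is 1-Lipschitz and $\sigma(0)=0$.

We use the subclasses of [1]. A filter is *eigenvector-sharing* (ES) if
$$\Phi^{(k)}=U\operatorname{diag}(\phi_1^{(k)},\dots,\phi_n^{(k)})U^\top\quad\text{for all }k,$$
with one orthogonal matrix $U=[u_1,\dots,u_n]$. Its frequency responses are $h_a(\lambda)=\sum_k\phi_a^{(k)}\lambda^k$. It is *shift-invariant* (SI) if $U=V$. Convolutional filters are SI, and node varying filters are ES. A network is SI or ES if each of its filters is.

**Definition 1** (Misalignment [1]). For $0\le\varepsilon\le1$, an orthogonal matrix $U$ is *$\varepsilon$-misaligned* if $|u_a^\top v_j|\le\varepsilon$ whenever $a\ne j$.

Thus $\varepsilon=0$ gives the SI class, and $\varepsilon=1$ places no restriction on $U$.

## III. Optimal Stability for Subclasses of EdgeNets

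**Definition 2** (Relative perturbation [2]). A perturbation of size $\eta$ is a matrix $\tilde S=S+ES+SE$ with $E=E^\top$ and $\|E\|\le\eta$. We require $\|\tilde S\|\le1$.

For a scalar or matrix polynomial $G$, write $G[\lambda,\mu]=(G(\lambda)-G(\mu))/(\lambda-\mu)$, with $G[\lambda,\lambda]=G'(\lambda)$.

**Definition 3** (Integral Lipschitz filter). The *matrix response* of an EdgeGF is $\Phi(\lambda)=\sum_k\Phi^{(k)}\lambda^k$. The filter is *integral Lipschitz* with constant $C_L$ if
$$\Big\|\frac{\lambda+\mu}{2}\,\Phi[\lambda,\mu]\Big\|\le C_L\qquad\text{for all }\lambda,\mu\in[-1,1]. \tag{2}$$

For SI and ES filters, (2) is exactly the condition that [1] places on each $h_a$. We impose it on the spectral interval because only constant polynomials satisfy it on the whole line.

The *optimal stability constant* of a class is the least $\kappa$ such that
$$\|H(\tilde S)-H(S)\|\le\kappa\,C_L\,\eta\,(1+K\eta) \tag{3}$$
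for all graphs on $n$ nodes, all order-$K$ filters of the class satisfying (2), and all perturbations. We write $\kappa_{\rm SI}(n,K)$, $\kappa_{\rm ES}(n,K,\varepsilon)$ and $\kappa_{\rm Edge}(n,K)$. The argument $K=\infty$ denotes the supremum over $K$. Our lower bounds are obtained as $\eta\to0$, so they also apply to first-order constants such as (1).

### A. Stability of Shift-Invariant EdgeGFs

**Theorem 1** (SI-EdgeGF). For all $n$ and $K$,
$$\kappa_{\rm SI}(n,K)\lesssim\min\{\log(eK),\sqrt n\}.$$
Moreover, $\kappa_{\rm SI}(n,K)\asymp\log(eK)$ for $K\le n$, and $\kappa_{\rm SI}(n,\infty)\asymp\sqrt n$.

*Proof.* See Appendices B and D.

The factor $\sqrt n$ in (1) is therefore necessary only for filters whose order is exponential in $\sqrt n$.

### B. Stability of Eigenvector-Sharing EdgeGFs

**Theorem 2** (ES-EdgeGF). Put $\nu=\min\{1+n\varepsilon,K\}$ and $\delta=\min\{1,\sqrt n\,\varepsilon\}$. For $K\le n$,
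$$\kappa_{\rm ES}(n,K,\varepsilon)\asymp\sqrt\nu\,\log\frac{eK}{\nu}+\delta\sqrt K, \tag{4}$$
and the upper bound holds for every $K$. For unrestricted order,
$$\kappa_{\rm ES}(n,\infty,\varepsilon)\asymp\sqrt n\,(1+\delta\log n). \tag{5}$$

*Proof.* See Appendices B and D.

When $n\ge K^2$, the first term of (4) dominates. Misalignment then costs only a constant factor while $n\varepsilon\le1$. Beyond that point it enters through $\sqrt{n\varepsilon}$, and its effect saturates at $n\varepsilon\approx K$. Even for unrestricted order, (5) shows that misalignment costs at most a factor $\log n$, where (1) allows a factor $n$.

## IV. Optimal Stability for General EdgeNets

### A. Stability of EdgeGFs

Definition 3 does not require the parameter matrices to commute, to be symmetric, or to be diagonalizable.

**Theorem 3** (EdgeGF). For all $n$ and $K$,
$$\kappa_{\rm Edge}(n,K)\le36\sqrt{2K+1}.$$
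Moreover, $\kappa_{\rm Edge}(n,K)\asymp\sqrt K$ for $K\le n$, and $\kappa_{\rm Edge}(n,\infty)\asymp\sqrt n\log n$.

*Proof.* See Appendices C and D.

These orders equal (4) and (5) at $\varepsilon=1$. Once the shared eigenvectors are arbitrary, letting them vary with $k$ costs at most a constant factor.

**Remark 1.** The proofs also cover absolute perturbations. With $\operatorname{Lip}(\Phi)=\max_{[-1,1]}\|\Phi'\|$, Appendix C gives
$$\|H(\tilde S)-H(S)\|\lesssim\min\{\sqrt K,\sqrt n\log n\}\operatorname{Lip}(\Phi)\,\|\tilde S-S\|.$$
For responses that are Lipschitz on $[-1,1]$, this improves the factor $\sqrt n(1+8n)$ of [9].

For general filters, [1] uses a different hypothesis. It writes $\Phi^{(k)}=U^{(k)}\operatorname{diag}(\phi_a^{(k)})U^{(k)\top}$ and constrains the multivariate responses $h_a(\boldsymbol\lambda)=\sum_k\phi_a^{(k)}\lambda^{(1)}\cdots\lambda^{(k)}$. Taking the two frequencies in [1, Def. 7] equal gives
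$$|\boldsymbol\lambda\cdot\nabla h_a(\boldsymbol\lambda)|\le C_L\qquad\text{for all }a\text{ and }\boldsymbol\lambda\in[-1,1]^K. \tag{6}$$
This consequence alone yields a stronger conclusion than [1, Thm. 3].

**Theorem 4** (Multivariate responses). Suppose that (6) holds and that each $U^{(k)}$ is $\varepsilon$-misaligned. With $m=\min\{n,K\}$,
$$\|H(\tilde S)-H(S)\|\le2\min\{m,\sqrt m\,(1+n\varepsilon)\}\,C_L\,\eta.$$
For $\varepsilon=1$, the constant $2m$ is best possible.

*Proof.* See Appendix E.

### B. Stability of EdgeNets

**Theorem 5** (EdgeNet).

(a) If every filter satisfies $\|H(S)\|\le\gamma$ and $\|H(\tilde S)-H(S)\|\le\rho$, then
$$\|\Psi(x,\tilde S)-\Psi(x,S)\|\le LF^{L-1}(\gamma+\rho)^{L-1}\rho\,\|x\|.$$

(b) Suppose the filters satisfy (2) and $\|\Phi(\lambda)\|\le1$ on $[-1,1]$. Then $\rho$ can be taken from (3). One can take $\gamma=1$ for SI filters, and in general
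$$\gamma=\min\big\{\sqrt n,\;2\sqrt{1+2C_L\log(2eK)}\big\}.$$

(c) In the setting of (b), let $C_L=1$, $F=2$ and $\sigma=\mathrm{ReLU}$. Consider the supremum of $\limsup_{\eta\to0}\|\Psi(x,\tilde S)-\Psi(x,S)\|/\eta$ over graphs, perturbation directions, unit signals and EdgeNets. There are absolute constants $c,C>0$ such that it lies between $c^L\Lambda$ and $C^L\Lambda$, where
$$\Lambda=\begin{cases}\sqrt K\,(\log eK)^{(L-1)/2}&\text{for order }K\le n,\\ n^{L/2}\log n&\text{for unrestricted order.}\end{cases}$$
The lower bounds are attained by ES-EdgeNets.

*Proof.* See Appendix F.

**Remark 2.** The bound in [1, Thm. 4] is $O(n^{3/2})$ for fixed $L$, $F$ and $C_L$. With its hypotheses read on the spectral interval, part (c) shows that it fails for ES-EdgeNets with $L\ge3$. Its proof infers $\|H(S)\|\le1$ from $|h_a|\le1$. This is valid for SI filters, but not for misaligned ones.

Table I collects the optimal orders.

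**Table I.** Stability constants for $C_L=1$, up to absolute factors (factors depending on $L$ in the last row).

| Class | Stated in [1] | Optimal, $K\le n$ | Optimal, unrestricted order |
|---|---|---|---|
| SI filter | $\sqrt n$ | $\log(eK)$ | $\sqrt n$ |
| ES filter | $\sqrt n(1+n\varepsilon)$ | $\sqrt\nu\log(eK/\nu)+\delta\sqrt K$ | $\sqrt n(1+\delta\log n)$ |
| General filter under (2) | not treated | $\sqrt K$ | $\sqrt n\log n$ |
| ES network, $\varepsilon=1$, $F=2$ | $n^{3/2}$ | $\sqrt K(\log eK)^{(L-1)/2}$ | $n^{L/2}\log n$ |

## V. Discussion

The trade-off proposed in [1] does hold in the worst case, and for $K\le n$ it is the gap between $\log K$ and $\sqrt K$. The whole gap already appears within the eigenvector-sharing class. At fixed order, no class loses stability without bound as the graph grows.

The analysis has limits. The size-free bounds use (2) on the whole interval, whereas the first-order SI and ES bounds of [1] need it only at the eigenvalues. The extremal graphs are complete and weighted, so sparse supports may allow smaller constants. We have not determined the optimal order for finite $K$ much larger than $n$, nor the optimal dependence on $\varepsilon$ in Theorem 4. The absolute constants in Theorems 1–3 are not optimized.

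## Appendix A. Preliminary Lemmas

We use double operator integrals [10] with matrix coefficients. Let $G(\lambda)=\sum_kG_k\lambda^k$. Let $A=\sum_j\alpha_jP_j$ and $B=\sum_i\beta_iQ_i$ be spectral decompositions of symmetric $n\times n$ matrices of norm at most one. Put
$$\mathcal T_G^{A,B}(X)=\sum_{j,i}G[\alpha_j,\beta_i]P_jXQ_i=\sum_kG_k\sum_{r=0}^{k-1}A^rXB^{k-1-r}.$$
We omit $A,B$ when they are fixed. A matrix polynomial belongs to a class if its coefficients have the eigenvectors that the class prescribes.

**Lemma 1.** Suppose that $\|\mathcal T_G^{A,B}(X)\|\le\Gamma\operatorname{Lip}(G)\|X\|$ for every $G$ of degree at most $K+1$ in a class, every $A$ diagonal in $V$, and all $B$ and $X$. Then (3) holds for that class with $\kappa=12\Gamma$.

*Proof.* Let $G(\lambda)=\lambda(\Phi(\lambda)-\Phi(0))$. Taking $\mu=0$ and $\mu=\lambda$ in (2) gives $\operatorname{Lip}(G)\le3C_L$. Direct expansion gives
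$$(\lambda+\mu)\Phi[\lambda,\mu]=2G[\lambda,\mu]-G[\lambda,0]-G[0,\mu]. \tag{7}$$
Let $\Delta=\tilde S-S$. Telescoping gives $H(\tilde S)-H(S)=\mathcal T_\Phi^{S,\tilde S}(\Delta)$. Since $\Delta=SE+E\tilde S-E\Delta$, (7) yields
$$H(\tilde S)-H(S)=2\mathcal T_G^{S,\tilde S}(E)-\mathcal T_G^{S,0}(E)-\mathcal T_G^{0,\tilde S}(E)-\mathcal T_\Phi^{S,\tilde S}(E\Delta).$$
The trigonometric polynomial $\sin\theta\,\Phi'(\sin\theta)$ has degree at most $K$, has norm at most $C_L$, and vanishes at $0$. Bernstein's inequality bounds it by $KC_L|\theta|$. Using $|\theta|\le2|\sin\theta|$ on $[-\pi/2,\pi/2]$, we get
$$\operatorname{Lip}(\Phi)\le2KC_L. \tag{8}$$
As $\|E\Delta\|\le2\eta^2$, the total is at most $\Gamma C_L(12\eta+4K\eta^2)$. ∎

**Lemma 2.** For a scalar polynomial $f$, $\|\mathcal T_f(X)\|\lesssim(\log n)\operatorname{Lip}(f)\|X\|$.

*Proof.* Aleksandrov and Peller [6, (1.2)] proved that
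$$\|f(M)-f(M')\|\lesssim(1+\log p)\,\|f\|_{\rm Lip}\,\|M-M'\|$$
for Lipschitz $f$ on $\mathbb R$ and self-adjoint $M,M'$, when the spectrum of $M$ has $p$ points. By continuity we may assume $\|A\|,\|B\|<1$. Extend $f$ by constants outside $[-1,1]$, and take
$$M=A\oplus B,\qquad M'=M+t\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
The upper right block of the derivative of $f(M')$ at $t=0$ is $\mathcal T_f(X)$. ∎

**Lemma 3.** Let $f$ be 1-Lipschitz on $[-1,1]$ and let $M\ge1$ be an integer. There is a 1-Lipschitz polynomial $f_M$ of degree at most $2M-1$, with $f_M(0)=0$, such that $g=f-f_M$ satisfies
$$|g(\lambda)-g(\mu)|\lesssim\frac1M,\qquad|g[\cos\alpha,\cos\theta]|\lesssim\min\Big\{1,\frac1{M|\theta-\alpha|}\Big\}$$
for $\lambda,\mu\in[-1,1]$ and distinct $\alpha,\theta\in[0,\pi]$.

*Proof.* The Jackson kernel $\mathcal J_M$ is an even, nonnegative trigonometric polynomial of degree $2M-2$. It has integral one and $\int_{-\pi}^\pi|t|\mathcal J_M(t)\,dt\lesssim1/M$. Put $\varphi=f'\circ\cos$, and define $f_M$ by $f_M'\circ\cos=\varphi*\mathcal J_M$ and $f_M(0)=0$.

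Let $\psi=\varphi-\varphi*\mathcal J_M$. Translating $\varphi$ by $t$ changes its integral over an interval by at most $2|t|$. Hence the integral of $\psi$ over any interval is $O(1/M)$.

Let $\alpha<\theta$, and let $s$ be the maximum of the sine on $[\alpha,\theta]$. The superlevel sets of the sine there are intervals, so
$$|g(\cos\alpha)-g(\cos\theta)|=\Big|\int_\alpha^\theta\psi(t)\sin t\,dt\Big|\lesssim s/M.$$
Concavity of the sine gives $\cos\alpha-\cos\theta\ge s(\theta-\alpha)/2$. Finally, $g$ is 2-Lipschitz. ∎

## Appendix B. Upper Bounds in Theorems 1 and 2

The next lemma measures how much a misaligned basis can mix different frequency bands. It is the source of the factor $\sqrt{n\varepsilon}$.

**Lemma 4.** Let $W$ be an orthogonal $n\times n$ matrix whose off-diagonal entries have modulus at most $\varepsilon$. Let $p_1,\dots,p_n$ be $\mathbb R^D$-valued polynomials of degree at most $D$, of norm at most one on $[-1,1]$. If $\alpha_j\in[-1,1]$ and $\sum_j\|\zeta_j\|^2\le1$, then the vector with entries $y_a=\sum_jW_{aj}\langle p_a(\alpha_j),\zeta_j\rangle$ satisfies
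$$\|y\|\le e^{\pi/2}\Big(1+\sqrt{\min\{D,\;2n\varepsilon+2Dn\varepsilon^2\}}\Big).$$

*Proof.* Split $[0,\pi]$ into $D$ equal intervals with midpoints $\bar\theta_b$. Let $I_b$ be the set of $j$ for which $\theta_j=\arccos\alpha_j$ lies in the $b$th interval, and discard empty sets. By Taylor's formula and Bernstein's inequality, for $j\in I_b$,
$$p_a(\alpha_j)=\sum_{r\ge0}\frac{(D(\theta_j-\bar\theta_b))^r}{r!}\,p_{a,b,r},\qquad\|p_{a,b,r}\|\le1.$$
The scalar factor has modulus at most $(\pi/2)^r/r!$ and can be absorbed into $\zeta_j$. At the cost of a factor $e^{\pi/2}$, it therefore suffices to bound
$$y_a=\sum_b\Big\langle p_{a,b},\sum_{j\in I_b}W_{aj}\zeta_j\Big\rangle,\qquad\|p_{a,b}\|\le1.$$

Put $w_b^2=\sum_{j\in I_b}\|\zeta_j\|^2$. The terms with $a\in I_b$ form a vector of squared norm at most $\sum_bw_b^2\le1$. For each $b$, the terms with $a\notin I_b$ form a vector of norm at most $\tau_bw_b$, where $\tau_b=\|W_{I_b^c,I_b}\|\le1$. Thus $\|y\|\le1+(\sum_b\tau_b^2)^{1/2}$.

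Let $s_b$ be the least singular value of $W_{I_b,I_b}$. Orthogonality gives $\tau_b^2=1-s_b^2\le2(1-s_b)$. Also $|W_{jj}|\ge W_{jj}^2\ge1-n\varepsilon^2$, and the off-diagonal part of $W_{I_b,I_b}$ has norm at most $|I_b|\varepsilon$. Hence $\tau_b^2\le2n\varepsilon^2+2|I_b|\varepsilon$. Summing over $b$ completes the proof. ∎

We now verify the hypothesis of Lemma 1. Let $G=U\operatorname{diag}(f_a)U^\top$, where each $f_a$ is 1-Lipschitz and has degree at most $K+1$. Let $Av_j=\alpha_jv_j$, $W=U^\top V$ and $\|X\|=\|x\|=1$. Then
$$u_a^\top\mathcal T_G(X)x=u_a^\top\mathcal T_{f_a}(X)x=\sum_jW_{aj}\,v_j^\top X\,f_a[\alpha_j,B]\,x. \tag{9}$$

**Bound in terms of the order.** We use a dyadic decomposition, as Peller does in the scalar case [7]. With $s=\lceil\log_2K\rceil$ and the approximants of Lemma 3, split each $f\in\{f_a\}$ as
$$f=f_{2^0}+\sum_{r=1}^{s}(f_{2^r}-f_{2^{r-1}})+(f-f_{2^s}).$$
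Index these pieces by $D=2,4,\dots,2^{s+2}$, so that $D\le8K$. The piece $g$ with index $D$ has degree at most $D$. By Lemma 3 it satisfies $\int_0^\pi g[\lambda,\cos\theta]^2d\theta\lesssim1/D$ for every $\lambda\in[-1,1]$. Expand it in Chebyshev polynomials:
$$g[\lambda,\mu]=D^{-1/2}\sum_{r=0}^{D-1}[p(\lambda)]_r\,T_r(\mu).$$
The vector polynomial $p$ has degree less than $D$, and Parseval's identity gives $\|p(\lambda)\|\lesssim1$.

Set $[\zeta_j]_r=D^{-1/2}v_j^\top XT_r(B)x$. Then $\sum_j\|\zeta_j\|^2\le1$, so Lemma 4 bounds the contribution of index $D$ to (9). Summing over the powers of two $D\le 8K$,
$$\|\mathcal T_G(X)x\|\lesssim\sum_D\Big(\sqrt{\min\{D,\nu\}}+\delta\sqrt D\Big)\lesssim\sqrt\nu\log\frac{eK}\nu+\delta\sqrt K.$$

**Bound in terms of the size.** Write $u_a=W_{aa}v_a+r_a$, where $\|r_a\|\le\delta$. We have
$$|v_a^\top\mathcal T_{f_a}(X)x|=|v_a^\top Xf_a[\alpha_a,B]x|\le1.$$
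Lemma 2 gives $|r_a^\top\mathcal T_{f_a}(X)x|\lesssim\delta\log n$. Hence $\|\mathcal T_G(X)x\|\lesssim\sqrt n(1+\delta\log n)$.

Lemma 1 now gives the upper bounds in Theorem 2. Those in Theorem 1 are the case $\varepsilon=0$. ∎

## Appendix C. Upper Bounds in Theorem 3

Let $G$ be any matrix polynomial of degree at most $K+1$ with $\operatorname{Lip}(G)\le1$. Let $\|X\|=\|x\|=1$.

**Bound in terms of the order.** Let $q_k$ be a primitive of $T_k$. We first show that $\|\mathcal T_{q_k}(X)\|\le3$. This is immediate for $k=0,1$.

For $k\ge2$, take $2q_k=T_{k+1}/(k+1)-T_{k-1}/(k-1)$. With $\mathcal R_m=\{1-m,3-m,\dots,m-1\}$,
$$T_m[\cos\alpha,\cos\theta]=\frac{\sin\frac{m(\alpha+\theta)}2\,\sin\frac{m(\alpha-\theta)}2}{\sin\frac{\alpha+\theta}2\,\sin\frac{\alpha-\theta}2}=\sum_{r,r'\in\mathcal R_m}e^{\mathrm i(r+r')\alpha/2}\,e^{\mathrm i(r-r')\theta/2}.$$
Each summand acts on $X$ by left and right multiplication with unitary matrices. Since $\mathcal R_{k-1}\subset\mathcal R_{k+1}$, the moduli of the coefficients for $2q_k$ sum to
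$$(k-1)^2\Big(\frac1{k-1}-\frac1{k+1}\Big)+\frac{4k}{k+1}=\frac{6k-2}{k+1}<6.$$
This proves the claim.

Now write $G'=\sum_{k=0}^KZ_kT_k$. Orthogonality gives
$$Z_0Z_0^\top+\frac12\sum_{k=1}^KZ_kZ_k^\top=\frac1\pi\int_0^\pi G'(\cos\theta)G'(\cos\theta)^\top d\theta\preceq I.$$
So the block row $[Z_0,Z_1/\sqrt2,\dots,Z_K/\sqrt2]$ has norm at most one. The block column with entries $\mathcal T_{q_0}(X),\sqrt2\,\mathcal T_{q_1}(X),\dots,\sqrt2\,\mathcal T_{q_K}(X)$ has norm at most $3\sqrt{2K+1}$. Their product is $\mathcal T_G(X)$.

**Bound in terms of the size.** By continuity, assume that $A$ and $B$ have disjoint spectra. Let $k_{ji}$ be the uniform probability density on the interval between $\alpha_j$ and $\beta_i$. Put $z(t)=\sum_{j,i}k_{ji}(t)P_jXQ_ix$. Then
$$\|\mathcal T_G(X)x\|=\Big\|\int G'(t)z(t)\,dt\Big\|\le\int\|z(t)\|\,dt.$$
For any vector $g$, Lemma 2 gives
$$\int|g^\top z(t)|\,dt=\sup_f\,g^\top\mathcal T_f(X)x\lesssim\|g\|\log n,$$
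where $f$ ranges over scalar 1-Lipschitz polynomials. Averaging over a standard Gaussian $g$ yields $\int\|z(t)\|\,dt\lesssim\sqrt n\log n$.

Both upper bounds follow from Lemma 1. ∎

## Appendix D. Lower Bounds in Theorems 1–3

It suffices to prove the lower bounds in (4) and (5). The cases $\varepsilon=0$ and $\varepsilon=1$ then give those of Theorems 1 and 3.

**The graphs.** We use a construction of Soules type [15]. Given $\frac12\ge\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n=0$, put
$$S=\sum_{k=1}^{n-1}(\lambda_k-\lambda_{k+1})\Pi_k,$$
where $\Pi_k$ projects onto the zero-sum vectors supported on the first $k+1$ nodes. This is the Laplacian of a complete graph with positive weights, and its eigenvalues are the $\lambda_j$. Every parameter matrix therefore meets the support constraint. From now on we work in the eigenbasis and order the eigenvalues freely. Unspecified nonzero eigenvalues equal $\frac12$.

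Let $X$ be symmetric and supported on coordinates whose eigenvalues lie in $[\frac14,\frac12]$. Then $E=\int_0^\infty e^{-tS}Xe^{-tS}dt$ satisfies $ES+SE=X$ and $\|E\|\le2\|X\|$. For small $t>0$, the matrix $S+tX$ is again a Laplacian, and it is a perturbation of size $2t\|X\|$.

Call a polynomial *admissible* if it has degree at most $K$, is 1-Lipschitz on $[-1,1]$, and vanishes at $0$. An ES filter with admissible responses satisfies (2) with $C_L=1$, and $\|\Phi(\lambda)\|\le1$. Differentiating $H(S+tX)x$ at $t=0$, for a unit vector $x$, gives
$$\kappa\ge\frac{\Sigma}{2\|X\|},\qquad\Sigma^2=\sum_a\big(u_a^\top z(h_a)\big)^2,\qquad z(h)_j=\sum_ih[\lambda_j,\lambda_i]X_{ji}x_i. \tag{10}$$
Each response $h_a$ can be chosen separately.

The choice $h_a(\lambda)=\lambda$, $X=xx^\top$ shows that $\kappa\ge\frac12$. We may therefore assume that $K$ in (4), and $n$ in (5), exceed any fixed constant.

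Let $N$ be the power of two with $n/10<N\le n/5$. Call the first $N$ coordinates *active* and the next $N$ *auxiliary*. Both $X$ and $x$ will be supported on active coordinates, and $U$ will be the identity outside these $2N$ coordinates.

For a power of two $p$, let $O_p$ be the symmetric orthogonal Hadamard matrix with entries $\pm p^{-1/2}$. With $\tau=\delta/4$, the matrix
$$U_{\rm rot}=\begin{pmatrix}\sqrt{1-\tau^2}\,I&\tau O_N\\-\tau O_N&\sqrt{1-\tau^2}\,I\end{pmatrix}$$
is orthogonal. It is $\varepsilon$-misaligned because $\tau/\sqrt N\le\varepsilon$.

**Lemma 5.** There is an absolute constant $c_0\in(0,\frac1{10}]$ with the following property. Let $q,d\ge1$ be integers with $q4^d\le c_0K$, and put
$$t_{b,\omega}=\frac14+\frac1{4q}\Big(b+\sum_{s=1}^d\omega_s4^{-s}\Big),\qquad0\le b<q,\quad\omega\in\{0,1\}^d.$$
For every $\xi\in\{\pm1\}^q$ there is an admissible $h_\xi$ such that
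$$\xi_b(-1)^s\,h_\xi[t_{b,\omega},t_{b,\omega'}]\ge\tfrac18$$
whenever $\omega$ and $\omega'$ first differ in position $s$.

*Proof.* Set $f(t_{b,\omega})=\frac{\xi_b}{8q}\sum_s(-1)^s\omega_s4^{-s}$. Since $\sum_{r>s}4^{-r}\le4^{-s}/3$, the displayed expression for $f$ lies in $[\frac14,1]$. Points with different $b$ are at least $1/(6q)$ apart, and $|f|\le1/(24q)$. So $f$ has a 1-Lipschitz extension to $[-1,1]$.

Take $h_\xi=f_M$ from Lemma 3, with $M=\lceil K/2\rceil$. All gaps between the points are at least $4^{-d}/(6q)$, so the divided differences change by $O(q4^d/K)$. This is at most $\frac18$ if $c_0$ is small. ∎

**The term $\delta\sqrt K$ in (4).** Take $d=1$ and $q=\lfloor c_0K/4\rfloor$. Then $2q\le N$, because $K\le n$. Assign the eigenvalues $t_{b,0},t_{b,1}$ to active basis vectors $e_{b,0},e_{b,1}$. Let $X$ exchange $e_{b,0}$ and $e_{b,1}$ for each $b$ and vanish elsewhere. Let $x=q^{-1/2}\sum_be_{b,1}$.

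The vector $z(h_\xi)$ has $q$ nonzero entries, of modulus at least $1/(8\sqrt q)$ and with signs $-\xi_b$. For each auxiliary column $u_a$ of $U_{\rm rot}$, choose $\xi$ so that these signs match those of $u_a$. Then $u_a^\top z(h_\xi)\ge\tau\sqrt q/(8\sqrt N)$. There are $N$ such columns, so $\Sigma\ge\tau\sqrt q/8\gtrsim\delta\sqrt K$.

**The first term in (4).** Let $q$ be the largest power of two not exceeding $\max\{1,c_0\nu/4\}$, and let $d=\lfloor\log_4(c_0K/q)\rfloor\ge1$. Then $q\asymp\nu$ and $d\asymp\log(eK/\nu)$. Also $q2^d\le N$, so $q2^d$ divides $N$. Give each $t_{b,\omega}$ multiplicity $N/(q2^d)$ among the active eigenvalues.

Define matrices $Y_s$ indexed by $\{0,1\}^d$ as follows. The entry $[Y_s]_{\omega\omega'}$ is $2^{s-d}$ if $\omega,\omega'$ first differ in position $s$, and zero otherwise. Each row sums to one.

Consider a Walsh function whose largest index is $p$, with $p=0$ for the constant function. It is an eigenvector of $Y_s$ with eigenvalue $0$, $-1$ or $1$, according as $s<p$, $s=p$ or $s>p$. Hence $X_0=\sum_s(-1)^sY_s$ has norm at most $2$. The alternating signs come from the classical example of a dyadic martingale transform; see [14] for the link between such transforms and Lipschitz estimates.

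Take $X=I_q\otimes X_0\otimes I$, and let $x$ equal $N^{-1/2}$ on every active coordinate. By Lemma 5, every entry of $z(h_\xi)$ in block $b$ has sign $\xi_b$ and modulus at least $d/(8\sqrt N)$.

If $q=1$, take $U=I$ and all responses equal to $h_\xi$. This gives $\Sigma\ge d/8$.

If $q\ge2$, then $\nu\ge80$. So $\nu\le2n\varepsilon$ and $q\le n\varepsilon/20\le N\varepsilon$. Let $\Pi$ be the square matrix of size $N/q$ with all entries $q/N$, and put
$$P=I_q\otimes\Pi,\qquad R=O_q\otimes\Pi,\qquad U=\begin{pmatrix}I-P&R\\R&I-P\end{pmatrix}.$$
Since $R^2=P=P^2$ and $PR=RP=R$, the matrix $U$ is orthogonal. Its off-diagonal entries have modulus at most $q/N\le\varepsilon$.

The active part of each auxiliary column is constant on blocks, with entries $\pm\sqrt q/N$. Matching signs gives $u_a^\top z(h_\xi)\ge d\sqrt q/(8\sqrt N)$, so $\Sigma\ge d\sqrt q/8$. This proves (4).

**Unrestricted order.** We use the classical devices of geometrically spaced eigenvalues [12] and triangular truncation of the Hilbert matrix [13].

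Take active eigenvalues $\lambda_i=\frac14+\beta^i$ with $0<\beta\le\frac14$. For $\xi\in\{0,\pm1\}^N$, the data $f(\lambda_i)=\xi_i\beta^i/2$ are 1-Lipschitz. As $\beta\to0$, we have $f[\lambda_i,\lambda_j]\to\xi_{\min(i,j)}/2$ for $i\ne j$. Take $\beta$ small and then apply Lemma 3 with $M$ large. If $X$ has zero diagonal, admissible polynomials of high order then approximate, as closely as desired, the vectors
$$z_j=\frac12\sum_i\xi_{\min(i,j)}X_{ji}x_i.$$
We may therefore use these vectors in (10). Let $m=N/2$.

For the term $\sqrt n$, take $U=I$ and $X=\begin{pmatrix}0&O_m\\O_m&0\end{pmatrix}$. Let $x$ equal $m^{-1/2}$ on the first $m$ coordinates. For $m<j\le N$, the choice $\xi_i=\operatorname{sign}X_{ji}$ gives $z_j=\frac12$. Thus $\Sigma\ge\sqrt m/2$.

For the other term, put
$$X_{2a-1,2b}=X_{2b,2a-1}=\big(b-a+\tfrac12\big)^{-1},\qquad1\le a,b\le m,$$
with all other entries zero. Hilbert's inequality gives $\|X\|\le\pi$. Let $x$ equal $m^{-1/2}$ on the even active coordinates. Let $\xi$ vanish on even coordinates and equal $\pm1$ on odd ones. Then $z$ vanishes on even coordinates, and
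$$z_{2a-1}=\frac{\xi_{2a-1}}{2\sqrt m}\sum_{b=a}^m\frac1{b-a+\frac12}.$$
So $\|z\|_1\gtrsim\sqrt n\log n$, and the signs of $z$ can be chosen freely. Matching them to each auxiliary column of $U_{\rm rot}$ gives $\Sigma\ge\tau\|z\|_1\gtrsim\delta\sqrt n\log n$. This proves (5). ∎

## Appendix E. Proof of Theorem 4

We have $\boldsymbol\lambda\cdot\nabla h_a=\sum_kk\phi_a^{(k)}\lambda^{(1)}\cdots\lambda^{(k)}$. On $\{\pm1\}^K$ these products take arbitrary signs. Hence the numbers $p_{ak}=k|\phi_a^{(k)}|/C_L$ satisfy $\sum_kp_{ak}\le1$.

For a unit vector $x$, put $y_k=(\tilde S^k-S^k)x/(2k\eta)$, so that $\|y_k\|\le1$. The output difference is $2C_L\eta\,y$, where
$$y=\sum_{k=1}^K\sum_{a=1}^n\pm\,p_{ak}\,\langle u_a^{(k)},y_k\rangle\,u_a^{(k)}.$$
First, $\|y\|\le\sum_k\max_ap_{ak}\le m$.

Second, put $w_a=\sum_kp_{ak}|\langle u_a^{(k)},y_k\rangle|$. Then $w_a\le1$, and $w_a^2\le\sum_k\langle u_a^{(k)},y_k\rangle^2$ by the Cauchy–Schwarz inequality. Thus $\|w\|^2\le m$. Misalignment gives $|v_j^\top y|\le w_j+\varepsilon\sum_aw_a$, so $\|y\|\le(1+n\varepsilon)\sqrt m$.

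For sharpness, take $S=I-\mathbf 1\mathbf 1^\top/n$, $E=-\eta I$ and a unit vector $x\perp\mathbf 1$. For $1\le k\le m$ let $\Phi^{(k)}=xx^\top/k$, with $x$ as the $k$th column of $U^{(k)}$. Set the other taps to zero. Then (6) holds with $C_L=1$, and the output difference has norm
$$\sum_{k=1}^m\frac{1-(1-2\eta)^k}{k}=2m\eta+O(\eta^2).\qquad∎$$

## Appendix F. Proof of Theorem 5

**Part (a).** This is the usual layer recursion [1], [2], with the gain kept explicit. Let $\|x\|=1$. Let $a_\ell$ be the largest feature norm at layer $\ell$ on $S$, and $e_\ell$ the largest feature difference. Then $a_\ell\le F^{\ell-1}\gamma^\ell$, $e_1\le\rho$, and
$$e_\ell\le F\big(\rho\,a_{\ell-1}+(\gamma+\rho)e_{\ell-1}\big).$$
By induction $e_L\le F^{L-1}((\gamma+\rho)^L-\gamma^L)$, which implies the claim.

**Part (b).** We have $H(S)v_j=\Phi(\lambda_j)v_j$. This gives $\|H(S)\|\le\sqrt n$ in general, and $\|H(S)\|\le1$ for SI filters.

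By (2) and (8), $\|\Phi'(t)\|\le C_L\min\{2K,1/|t|\}$. Its integral over $[-1,1]$ is at most $T=2C_L\log(2eK)$. Partition $[-1,1]$ into at most $1+T$ intervals, on each of which the integral is at most one. Let $x_I$ be the spectral component of $x$ in such an interval $I$, with left endpoint $t_0$. Then
$$H(S)x_I=\Phi(t_0)x_I+\int_I\Phi'(t)\,\mathbf 1_{(t,\infty)}(S)\,x_I\,dt,$$
which has norm at most $2\|x_I\|$. The Cauchy–Schwarz inequality gives $\|H(S)\|\le2\sqrt{1+T}$.

**Part (c).** The upper bounds follow from (a), (b) and Theorem 3.

For the lower bounds it suffices to treat a linear cascade of $L$ filters. Indeed, two ReLU features carry a signal $y$ as $\sigma(y)-\sigma(-y)$. At the output, one of the two signs of the last filter retains at least half of the difference.

If $K$ (or $n$, for unrestricted order) is below a fixed constant, use $H(S)=S$ in every layer. Take an eigenvector $x$ with eigenvalue $\frac12$ and $E=\eta xx^\top$. The sensitivity is $2L\,2^{-L}$, which suffices for small $c$.

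Otherwise, take from Appendix D a filter $H_*$, a unit signal $x_*$ and a direction $X$ with sensitivity of order $\sqrt K$, respectively $\sqrt n\log n$. We place $L-1$ amplifying filters before $H_*$.

Let $J\le N$. For $1\le i\le J$, put
$$b_i(\lambda)=(1-\lambda^2)^{16^i}-(1-\lambda^2)^{16^{i+1}},$$
and define $\mu_i\in(0,\frac12]$ by $(1-\mu_i^2)^{16^i}=\frac45$. On $[-1,1]$ we have $b_i\ge0$ and $\sum_ib_i\le1$. Also $b_i(0)=0$ and $b_i(\mu_i)>\frac23$. So for signs $\xi_i$, the polynomial $g_\xi=\sum_i\xi_ib_i$ satisfies $|g_\xi|\le1$ and $\xi_ig_\xi(\mu_i)\ge\frac13$. Moreover,
$$|\lambda g_\xi'(\lambda)|\le4\sum_{i\ge1}16^i\lambda^2e^{-16^i\lambda^2/2}\lesssim1.$$
By (7), there is an absolute $c_1\in(0,1]$ such that $c_1g_\xi$ satisfies (2) with $C_L=1$.

Since $2N+2J\le n-1$, we can choose two disjoint groups of $J$ coordinates not used in Appendix D. Give each group the eigenvalues $\mu_1,\dots,\mu_J$. Let $e_1,\dots,e_J$ be the basis vectors of one group, let $y=J^{-1/2}\sum_ie_i$, and let $w$ be any unit vector orthogonal to that group.

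Complete $e_1,\dots,e_J,w$ to $2N$ orthonormal vectors and rotate them by $O_{2N}$. The resulting vectors $u_a$ satisfy $|u_a^\top e_i|=|u_a^\top w|=(2N)^{-1/2}$. With $\xi_i=\operatorname{sign}(u_a^\top e_i)$,
$$u_a^\top g_\xi(S)y\ge\tfrac13\sqrt J\,|u_a^\top w|.$$
Multiplying $g_\xi$ by a number in $[-c_1,c_1]$ therefore gives a response $h_a$ with $u_a^\top h_a(S)y=\frac{c_1}3\sqrt J\,u_a^\top w$. Use zero responses on the orthogonal complement of the $u_a$. The resulting ES filter satisfies
$$H(S)y=\tfrac{c_1}3\sqrt J\,w.$$
The same identity holds on $S+tX$, because $X$ vanishes on the group.

Let the first $L-1$ filters pass the signal back and forth between the two groups, with the last of them sending it to $w=x_*$. Then apply $H_*$. This multiplies the sensitivity of $H_*$ by $(c_1\sqrt J/3)^{L-1}$.

The amplifying filters have order $2\cdot16^{J+1}$. For $K\le n$, take $J=\lfloor\log_{16}(K/2)\rfloor-1\asymp\log K$. For unrestricted order, take $J=N\asymp n$. ∎
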